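# THE ORACLE COMPLEXITY OF REGULARIZED QUASIMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality for $F+\Phi$ on a closed convex subset of the unit ball of a Hilbert space. Here $F$ is quasimonotone and $L$-Lipschitzian, $\Phi$ is $\eta$-strongly monotone and $1$-Lipschitzian with $\eta<1\le L$, and both are bounded by $L$. This is the Browder–Tikhonov subproblem of a bilevel variational inequality, and it need not have a Minty solution. Put $\theta=\arcsin\eta$. For fixed $\eta$, a continuation extragradient algorithm reaches residual $\varepsilon$ with $O(L^{1+\pi/\theta}\log^2(2L/\varepsilon))$ evaluations in any dimension. Conversely, for every $p<\pi/\theta$ and large $L$, each deterministic algorithm needs $L^p$ evaluations in high dimension to reach a residual of order $1/L$. Thus the exponent of $L$ is determined up to one, and it grows linearly with the condition number of $\Phi$. The lower bound also holds for pseudomonotone $F$ if the values of $F$ carry an arbitrarily small error.

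**Keywords.** Bilevel variational inequality; Browder–Tikhonov regularization; Extragradient method; Oracle complexity; Quasimonotone mapping

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, with metric projection $P_C$. A mapping $F:C\to\mathcal H$ is called

- (i) *$\eta$-strongly monotone* if $\langle Fy-Fx,y-x\rangle\ge\eta\|y-x\|^2$ for all $x,y\in C$;
- (ii) *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;
- (iii) *quasimonotone* if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$.

We write $\operatorname{Sol}(C,F)$ for the set of $x\in C$ with $\langle Fx,y-x\rangle\ge0$ for all $y\in C$. A *Minty solution* is a point $x\in C$ with $\langle Fy,y-x\rangle\ge0$ for all $y\in C$.

A bilevel variational inequality asks for the point of $\operatorname{Sol}(\operatorname{Sol}(C,F),\Phi)$, where $\Phi$ is strongly monotone and Lipschitzian. For monotone $F$, the classical approach of Browder [6] is to find
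$$x_\lambda\in\operatorname{Sol}(C,\lambda^{-1}F+\Phi)\tag{1.1}$$
and let $\lambda\to0$. If $F$ is also Lipschitzian, Korpelevich's extragradient method [13] solves (1.1) to accuracy $\varepsilon$ with $O(\lambda^{-1}\log(1/\varepsilon))$ evaluations; see [17].

For generalized monotone $F$, regularization was studied by Tam, Yao and Yen [16] and by Hung and Muu [12]. The difficulty is that the sum in (1.1) need not be quasimonotone and may have no Minty solution. The complexity bounds known under the Minty condition [2, 9] then do not apply, while general fixed point methods need a number of evaluations exponential in the dimension [11].

Anh [3] and Ceng [7] solved bilevel split problems with pseudomonotone lower levels without using (1.1). Ceng's first algorithm takes
$$x^{k+1}=P_C\big[\beta_kf(z^k)+\nu_kp^k+((1-\nu_k)I-\beta_k\mu\Phi)Tz^k\big],$$
where $p^k$ is an inertial point, $z^k$ comes from linesearch extragradient steps, $f$ is a contraction and $T$ is quasi-nonexpansive. It converges strongly when the lower-level mappings are weak-to-strong continuous and $I-T$ is demiclosed at zero. This raises the question of whether (1.1) really has to be avoided, that is, what it costs to solve.

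We answer this question for quasimonotone Lipschitzian mappings. Absorb $\lambda^{-1}$ into $F$, let $L$ be the resulting Lipschitz constant, and scale $\Phi$ to be $1$-Lipschitzian and $\eta$-strongly monotone. Put $\theta=\arcsin\eta$, so that $\cos\theta$ is the best contraction factor of $I-\mu\Phi$ available in [7]. On bounded sets, at accuracy $L^{-b}$ with $b>1$, we prove that the dimension-free deterministic complexity lies between
$$L^{\pi/\theta-o(1)}\qquad\text{and}\qquad L^{\pi/\theta+1+o(1)}.$$
The problem is therefore polynomially solvable for each fixed $\eta$, but the condition number $1/\eta$ enters the exponent. For monotone $F$ it is only a factor. The lower bound concerns the subproblem (1.1), not the bilevel problem itself.

Several familiar ideas are used. The algorithm is a continuation method [1], and its exponential weights are suggested by the convexification of quasiconvex functions [4]. Lemma 2.2 is a quantitative form of the first-order condition for quasimonotonicity [8]. Lemma 2.3 uses angle-bounded linear operators, as in the theory of Hammerstein equations [5]. The lower bound combines a screw line in the sense of [15], a hidden path as in [11], and a resisting oracle [14].

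Section 2 contains the lemmas. Section 3 gives the algorithm and the two bounds.

## 2. PRELIMINARIES

In this section $F:C\to\mathcal H$ is quasimonotone and $L$-Lipschitzian with $L\ge1$. The mapping $\Phi:C\to\mathcal H$ is $1$-Lipschitzian and $\eta$-strongly monotone, where $\eta=\sin\theta$ and $0<\theta<\pi/2$. We write
$$B(x,y)=\langle\Phi x,y-x\rangle .$$

**Example 2.1.** Let $C=[0,1]$, $\Phi x=x$ and $Fx=-(2+\sin20x)/4$. Since $F<0$, it is pseudomonotone. The sum $F+\Phi$ is positive at $0.55$ and negative at $0.7$. Hence it is not quasimonotone and has no Minty solution.

**Lemma 2.1.** *The following facts are known.*

(i) [18] *If $C$ is bounded and $T:C\to\mathcal H$ is continuous and pseudomonotone, then $\operatorname{Sol}(C,T)\ne\emptyset$.*

(ii) [10, 13] *Let $T:C\to\mathcal H$ be $L_T$-Lipschitzian, $v,z\in C$, $\lambda>0$, $\bar v=P_C(v-\lambda Tv)$ and $v^+=P_C(v-\lambda T\bar v)$. Then*
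$$\|v^+-z\|^2\le\|v-z\|^2-(1-\lambda^2L_T^2)\|v-\bar v\|^2-2\lambda\langle T\bar v,\bar v-z\rangle .$$

(iii) [10] *If $x_0\in\operatorname{Sol}(C,\Phi)$, then $\|x-x_0\|\le\frac2\eta\|x-P_C(x-\Phi x)\|$ for all $x\in C$.*

**Lemma 2.2.** *Let $a,b\in C$ and $r>0$ satisfy $\|a-b\|\le r$ and $|\langle Fa,b-a\rangle|\ge\eta r^2$. Let $\Lambda\ge40L/(\eta r)$. Then, for all $x,y\in C$ within distance $1/\Lambda$ of $a$,*
$$\langle Fy,y-x\rangle\ge\langle Fx,y-x\rangle-\Lambda\|y-x\|\,|\langle Fx,y-x\rangle| .\tag{2.1}$$

*Proof.* Put $f=\langle Fx,y-x\rangle$ and $d=\|y-x\|\le\eta r/(20L)$. If $|f|\ge\eta rd/4$, then $Ld^2\le\Lambda d|f|$, which gives (2.1). Otherwise take any $s_0$ with $4|f|/(\eta r^2)<s_0\le d/r$.

Label $\{a,b\}=\{a',b'\}$ so that $\langle Fx,b'-a'\rangle\ge\eta r^2/2$. For $s\in[0,s_0]$ define the following points of $C$:
$$x_s=x+s(a'-x),\quad y_s=y+s(b'-y),\quad x_{-s}=x+s(b'-x),\quad y_{-s}=y+s(a'-y).$$
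For $|s|\le s_0$, the vector $y_s-x_s=(1-|s|)(y-x)+s(b'-a')$ has norm at most $2d$. Also $\|x_s-x\|$ and $\|y_s-y\|$ are at most $2r|s|$. Hence $f(s)=\langle Fx_s,y_s-x_s\rangle$ satisfies
$$|f(s)-(1-|s|)f-s\langle Fx,b'-a'\rangle|\le4Lrd|s|\le\eta r^2|s|/5 .$$
So $f(-s_0)<0<f(s_0)$.

Let $s$ be the largest zero of $f(\cdot)$. Quasimonotonicity applies to the right of $s$, and continuity gives $\langle Fy_s-Fx_s,y_s-x_s\rangle\ge0$. This number differs from $\langle Fy-Fx,y-x\rangle$ by at most
$$8Lrd|s|+Ld(r+d)|s|\le10Lrds_0 .$$
Letting $s_0\downarrow4|f|/(\eta r^2)$ proves (2.1). $\square$

The next lemma is the source of the exponent $\pi/\theta$. For $0<\alpha<1$ write
$$(1-z)^\alpha=1-\sum_{k\ge1}a_kz^k\quad(|z|\le1),\qquad a_k>0,\quad a_1=\alpha,\quad\sum_ka_k=1.\tag{2.2}$$

**Lemma 2.3.** *Let $x_1,\dots,x_N\in C$ and $R\ge0$. Suppose that $B(x_i,x_j)\ge0$ for $i<j$ and $B(x_i,x_j)\ge-R$ for all $i,j$. Then, with $\alpha=2\theta/\pi$,*
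$$\sum_{i=1}^{N-1}B(x_i,x_{i+1})\le\frac e\alpha\,RN^{1-\alpha}.$$

*Proof.* Read indices modulo $N$. On $\mathcal H^N$ let $(Su)_i=u_{i+1}$ and $T=I-\sum_ka_kS^k$. Let $E$ and $J$ be the symmetric and skew parts of $T$. Then
$$\langle u,Ev\rangle=\frac12\sum_{k,i}a_k\langle u_{i+k}-u_i,v_{i+k}-v_i\rangle ,$$
and we write $|u|_E^2=\langle u,Eu\rangle$. The discrete Fourier transform diagonalizes $T$, with eigenvalues $(1-z)^\alpha$ for $z^N=1$. These lie in the sector $|\arg|\le\pi\alpha/2=\theta$. Thus $|\langle u,Jv\rangle|\le\tan\theta\,|u|_E|v|_E$.

Let $x=(x_i)$ and $y=(\Phi x_i)$. The assumptions on $\Phi$ give $|y|_E\le|x|_E$ and $\langle y,Ex\rangle=t|x|_E^2$ for some $t\in[\sin\theta,1]$. Hence $|y-tx|_E\le\cos\theta\,|x|_E$. Since $\langle x,Jx\rangle=0$,
$$-\sum_{k,i}a_kB(x_i,x_{i+k})=\langle y,Tx\rangle=t|x|_E^2+\langle y-tx,Jx\rangle\ge0 .$$
We have $B(x_i,x_{i+k})\ge0$ when $i+k\le N$. For each $k$ there are $\min\{k,N\}$ other values of $i$. Therefore
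$$\alpha\sum_{i<N}B(x_i,x_{i+1})\le R\sum_ka_k\min\{k,N\}.$$
The last sum is the coefficient of $z^{N-1}$ in $(1-z)^{\alpha-2}$. It equals $\prod_{j=1}^{N-1}(1+\frac{1-\alpha}j)\le eN^{1-\alpha}$. $\square$

We now show that an exponential weight restores pseudomonotonicity of the sum locally. Given $u\in C$ and $\Lambda>0$, put
$$\omega=\frac{\eta}{100\Lambda^2},\quad\delta=\omega\Lambda,\quad Z=\{v\in C:\|v-u\|\le\delta\},\quad w_\sigma(v)=\exp\Big(\sigma-\frac{B(u,v)}\omega\Big).\tag{2.3}$$
With $\lambda=1/(20L)$ and $v^0=u$, consider the iteration
$$\begin{cases}\bar v^k=P_C\big(v^k-\lambda(\xi_kFv^k+\Phi v^k)\big),\qquad\xi_k=\min\{w_\sigma(\bar v^k),4e^\sigma\},\\ v^{k+1}=P_C\big(v^k-\lambda(\xi_kF\bar v^k+\Phi\bar v^k)\big).\end{cases}\tag{2.4}$$
The first line is a scalar equation for $\xi_k\in[0,4e^\sigma]$. It has a root by the intermediate value theorem, and any root may be used. Finding it requires no further values of $F$ or $\Phi$.

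**Lemma 2.4.** *Assume that (2.1) holds for all $x,y\in Z$.*

(i) *For each $\sigma\in\mathbb R$, the set $\operatorname{Sol}(Z,w_\sigma F+\Phi)$ is a single point $z(\sigma)$. Put $c(\sigma)=w_\sigma(z(\sigma))$.*

(ii) *Let $|s|\le1/10$, and put*
$$d=\|z(\sigma+s)-z(\sigma)\|,\qquad g=B(z(\sigma),z(\sigma+s)),\qquad\ell=\log\frac{c(\sigma+s)}{c(\sigma)}.$$
*Then $\Lambda d\le|s|/8$ and $|\ell|+|g|/\omega\le2|s|$. If $s>0$, then also*
$$g\ge\frac{\eta d^2}{4s},\qquad\ell\ge-\frac s8,\qquad\ell+\frac g\omega\ge\frac{7s}8 .$$

(iii) *Suppose that $\|z(\sigma)-u\|\le\delta/4$, $e^\sigma\le2$ and $e^\sigma/2\le c(\sigma)\le2e^\sigma$. Then $z(\sigma)\in\operatorname{Sol}(C,c(\sigma)F+\Phi)$, and (2.4) satisfies*
$$\|v^k-z(\sigma)\|^2\le\Big(1-\frac\eta{40L}\Big)^k\delta^2 .$$

*Proof.* For $z\in Z$ and $v\in C$, put $d=\|v-z\|$, $\zeta=\Lambda d$ and $g=B(z,v)$. Then $\eta d^2=100\omega\zeta^2$. Since $\|\Phi u-\Phi z\|\le\delta$,
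$$\Big|\log\frac{w_\sigma(v)}{w_\sigma(z)}+\frac g\omega\Big|\le\zeta .\tag{2.5}$$
Let $c=w_\sigma(z)$, and suppose that $v\in Z$ and $\langle cFz+\Phi z,v-z\rangle\ge0$. Then $\zeta\le1/50$, so $f\mapsto f-\zeta|f|$ is increasing. Thus (2.1) gives, for every $\rho>0$,
$$\langle\rho cFv+\Phi v,v-z\rangle\ge\eta d^2+g-\rho(g+\zeta|g|).\tag{2.6}$$

(i) In the same situation we claim that
$$\langle\xi Fv+\Phi v,v-z\rangle\ge\tfrac\eta2d^2\quad\text{whenever }\min\{w_\sigma(v),2c\}\le\xi\le w_\sigma(v).\tag{2.7}$$
Put $\rho=\xi/c$. By (2.5), $g\ge3\omega\zeta$ implies $\rho\le e^{-2\zeta}$, and $g\le-3\omega\zeta$ implies $\rho\ge e^{2\zeta}$. In both cases $g-\rho(g+\zeta|g|)\ge0$. In the remaining case $|\log\rho|\le4\zeta$, and this expression is at least $-6\zeta|g|\ge-18\omega\zeta^2$. This proves (2.7). In particular, $w_\sigma F+\Phi$ is pseudomonotone on $Z$. Existence follows from Lemma 2.1(i), and uniqueness from (2.7).

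(ii) Take $z=z(\sigma)$, $v=z(\sigma+s)$ and $\rho=e^\ell$. The left side of (2.6) is nonpositive. Together with (2.5), this gives
$$\eta d^2\le\rho(g+\zeta|g|)-g,\qquad|\ell+g/\omega-s|\le\zeta .$$
So $g>0$ implies $\ell\ge-\zeta$, and $g<0$ implies $\ell\le2\zeta$. It follows that $|\ell|+|g|/\omega\le|s|+5\zeta\le1/5$. Hence
$$100\omega\zeta^2=\eta d^2\le2|g|(|\ell|+\zeta)\le\tfrac\omega2(|s|+6\zeta)^2 .$$
This yields $\zeta\le|s|/8$ and the first two assertions.

Let $s>0$. Then $\ell+g/\omega\ge7s/8>2\zeta$, which excludes $g<0$. Consequently $\ell\ge-s/8$. The last display also gives $\eta d^2\le4sg$.

(iii) Write $z=z(\sigma)$ and $c=c(\sigma)$. The ball constraint is inactive at $z$, so $z\in\operatorname{Sol}(C,cF+\Phi)$. Assume inductively that $\|v^k-z\|\le\delta/4$, and take $v=\bar v^k$ and $\rho=\xi_k/c\le8$.

If $(\rho-1)g>0$, then (2.5) gives $|\log\rho|+|g|/\omega\le\zeta$. So in all cases $(\rho-1)g\le2\omega\zeta^2\le d^2$. The mapping $T=\xi_kF+\Phi$ is $9L$-Lipschitzian, and
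$$\langle Tz,\bar v^k-z\rangle\ge(1-\rho)g\ge-d^2 .$$
The projection inequality for $\bar v^k$ now gives
$$d^2\le(1+9L\lambda)\|v^k-z\|\,d+\lambda d^2 .$$
Thus $d\le2\|v^k-z\|$, and $\bar v^k\in Z$. By Lemma 2.1(ii) and (2.7),
$$\|v^{k+1}-z\|^2\le\|v^k-z\|^2-\tfrac12\|v^k-\bar v^k\|^2-\lambda\eta\|\bar v^k-z\|^2\le\big(1-\tfrac{\lambda\eta}2\big)\|v^k-z\|^2.\qquad\square$$

## 3. MAIN RESULTS

We work under the following conditions. The normalizations are obtained by rescaling.

- (A1) $F:C\to\mathcal H$ is quasimonotone and $L$-Lipschitzian, with $L\ge1$.
- (A2) $\Phi:C\to\mathcal H$ is $1$-Lipschitzian and $\eta$-strongly monotone, with $\eta=\sin\theta$ and $0<\theta<\pi/2$.
- (A3) $C$ lies in the closed unit ball, and $\|Fx\|,\|\Phi x\|\le M$ on $C$, with $M\ge1$.

Given $\varepsilon\in(0,1)$, the task is to find $x\in C$ such that
$$\operatorname{res}(x):=\|x-P_C(x-Fx-\Phi x)\|\le\varepsilon .$$
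An algorithm knows $C,L,M,\eta$, and its cost is the number of evaluations of $F$ and $\Phi$. Other operations, including projections and the scalar equation in (2.4), are not counted.

**Algorithm 3.1.** *Initial Step:* Put $K=2LM/(\eta\varepsilon)$, $h=\eta^2/200$ and $\tau=K^{-A_0}$, where $A_0$ is a sufficiently large absolute constant. By iterating $x\mapsto P_C(x-\eta\Phi x)$, find $u_0\in C$ within distance $\tau$ of the point $x_0\in\operatorname{Sol}(C,\Phi)$. Put $\gamma_0=\tau$ and $n=0$.

*Iteration Steps:*

*Step 1.* If $\operatorname{res}(u_n)\le\varepsilon$, return $u_n$. Otherwise define $r_n,\Lambda_n>0$ by
$$r_n^2=\max\Big\{\varepsilon^2,\frac{\langle\Phi u_n,u_n-u_0\rangle}\eta\Big\},\qquad\Lambda_n=\frac{80L}{\eta r_n}.$$
Define $\omega_n,\delta_n,Z_n,w_\sigma$ by (2.3) with $u=u_n$ and $\Lambda=\Lambda_n$.

*Step 2.* To *solve at $\sigma$* means to run (2.4) up to the first $k$ with
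$$\big(1-\tfrac\eta{40L}\big)^{k/2}\delta_n\le\tau\min\{1,\omega_n/M\},$$
and to return the point $v^k$ and the weight $w_\sigma(v^k)$. Solve at $\sigma=\log\gamma_n+h$.

*Step 3.* If the returned weight is less than $1$, call the returned pair $(u_{n+1},\gamma_{n+1})$, increase $n$ by one, and go to Step 1.

*Step 4.* Otherwise bisect $[\log\gamma_n,\log\gamma_n+h]$ until its length is at most $\tau$. Solve at each midpoint. The midpoint replaces the left endpoint if its weight is less than $1$, and the right endpoint otherwise. Return the point computed at the final right endpoint.

**Remark 3.1.** The algorithm follows solutions of the variational inequality for $cF+\Phi$ from $c=0$ to $c=1$. The weight $c$ is allowed to decrease along the way. The number of iterations is controlled by an order among these solutions, to which Lemma 2.3 applies.

**Theorem 3.1.** *There is an absolute constant $A$ such that, under (A1)–(A3), Algorithm 3.1 returns $x\in C$ with $\operatorname{res}(x)\le\varepsilon$ after at most*
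$$\Big(\frac{AL}{\eta^3}\Big)^{1+\pi/\theta}\log^2\frac{2LM}{\eta\varepsilon}$$
*evaluations of $F$ and $\Phi$.*

*Proof.* All implied constants in this proof are absolute and independent of $A_0$, except in the final counts, where $A_0$ has been fixed. The numbers $h,r_n,\Lambda_n,\omega_n,\delta_n$ lie between $K^{-O(1)}$ and $K^{O(1)}$. Call a quantity *negligible* if its absolute value is at most $K^{O(1)}\tau$. We choose $A_0$ so that the negligible quantities below are smaller than the thresholds $K^{-O(1)}$ with which they are compared.

Steps 1 and 2 show by induction that there are pairs $(x_n,c_n)$, with $c_0=0$, such that
$$x_n\in\operatorname{Sol}(C,c_nF+\Phi),\qquad\|u_n-x_n\|\le\tau,\qquad|\log(\gamma_n/c_n)|\le\tau\ \ (n\ge1).\tag{3.1}$$
Note that $\operatorname{res}$ is $4L$-Lipschitzian and that $\operatorname{res}(x)\le|1-c|M$ on $\operatorname{Sol}(C,cF+\Phi)$.

**Step 1.** We show that (2.1) holds on $Z_n$ with $\Lambda=\Lambda_n$ whenever (3.1) holds and $\operatorname{res}(u_n)>\varepsilon$.

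We have $\operatorname{res}(x_n)\ge\varepsilon/2$. Also $c_n<1$, since otherwise $\gamma_n<1$ would make $c_n-1$ negligible. For $b=P_C(x_n-Fx_n-\Phi x_n)$, the projection inequality and (3.1) give
$$(1-c_n)\langle Fx_n,x_n-b\rangle\ge\|x_n-b\|^2 .$$
So Lemma 2.2 applies at $a=x_n$ with $r=\operatorname{res}(x_n)$.

Next put $R_n=\langle\Phi x_n,x_n-x_0\rangle$. Then
$$c_n\langle Fx_n,x_0-x_n\rangle\ge R_n\ge B(x_0,x_n)+\eta\|x_n-x_0\|^2,\qquad B(x_0,x_n)\ge0.\tag{3.2}$$
If $R_n>0$, Lemma 2.2 therefore also applies with $b=x_0$ and $r=\sqrt{R_n/\eta}$.

The difference between $R_n$ and $\langle\Phi u_n,u_n-u_0\rangle$ is negligible. Hence the larger of the two values of $r$ is at least $r_n/2$, and $R_n\le2\eta r_n^2$. Since $\delta_n+\tau\le1/\Lambda_n$, the claim follows.

**Step 2.** We show that Lemma 2.4(iii) applies whenever the algorithm solves at some $\sigma$.

For $n=0$ and $\sigma=\log\tau+h$, we have $x_0\in Z_0$ and $w_\sigma(x_0)\le2\tau$. By (2.7),
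$$\tfrac\eta2\|x_0-z(\sigma)\|^2\le\langle w_\sigma(x_0)Fx_0+\Phi x_0,x_0-z(\sigma)\rangle\le2\tau M\|x_0-z(\sigma)\| .$$
So $\|z(\sigma)-u_0\|$ and $\log c(\sigma)-\sigma$ are negligible. Lemma 2.4(iii) applies, and the returned weight is less than $1$.

For $n\ge1$, define $\sigma_n$ by $w_{\sigma_n}(x_n)=c_n$. Then $x_n=z(\sigma_n)$, and $\sigma_n-\log\gamma_n$ is negligible. Let $\sigma\in[\log\gamma_n,\log\gamma_n+h]$. Since $|\sigma-\sigma_n|\le2h$, Lemma 2.4(ii) gives
$$\|z(\sigma)-x_n\|\le\frac h{4\Lambda_n}\le\frac{\delta_n}8,\qquad\Big|\log\frac{c(\sigma)}{c_n}\Big|\le4h .$$
Again Lemma 2.4(iii) applies.

In both cases, the returned point is within $\tau$ of $z(\sigma)$, and the logarithm of the returned weight is within $\tau$ of $\log c(\sigma)$. If the algorithm passes to $n+1$, then (3.1) holds with $(x_{n+1},c_{n+1})=(z(\sigma),c(\sigma))$ for $\sigma=\log\gamma_n+h$.

**Step 3.** We show that the bisection returns a point of residual at most $\varepsilon$.

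Let $[\sigma_-,\sigma_+]$ be the final interval. Up to negligible errors, $\log c(\sigma_-)\le0\le\log c(\sigma_+)$. If $\sigma_-=\log\gamma_n$, the first inequality follows from $c_n<1$ and Lemma 2.4(ii). The same lemma shows that the two logarithms differ by at most $2\tau$. Hence $1-c(\sigma_+)$ is negligible, and so is the residual of the returned point.

**Step 4.** We show that $B(x_i,x_j)\ge0$ for $1\le i\le j$.

For $n\ge1$ put $d_n=\|x_{n+1}-x_n\|$, $g_n=B(x_n,x_{n+1})$ and $\ell_n=\log(c_{n+1}/c_n)$. Apply Lemma 2.4(ii) with $s=\log\gamma_n+h-\sigma_n\in[0.9h,1.1h]$. This gives
$$\frac{25d_n^2}\eta\le g_n\le\omega_n,\qquad\ell_n\ge-\frac h4,\qquad\ell_n+\frac{g_n}{\omega_n}\ge\frac{3h}4.\tag{3.3}$$

By quasimonotonicity, at least one of $\langle Fx_i,x_j-x_i\rangle$ and $\langle Fx_j,x_i-x_j\rangle$ is nonpositive. So (3.1) gives
$$\max\{B(x_i,x_j),B(x_j,x_i)\}\ge0\quad\text{for all }i,j.\tag{3.4}$$
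Put $D(x,y)=\frac12(B(x,y)-B(y,x))$. Then $D(x,y)\ge B(x,y)+\frac\eta2\|y-x\|^2$, and
$$D(x,z)-D(x,y)-D(y,z)=\tfrac12\langle\Phi x-\Phi y,z-y\rangle+\tfrac12\langle\Phi z-\Phi y,y-x\rangle .$$

Assume that $B(x_i,x_j)\ge0$, and let $r=\|x_j-x_i\|$. If $d_j>0$, then
$$D(x_i,x_{j+1})\ge\frac\eta2r^2+\frac{25}\eta d_j^2-rd_j>0 ,$$
and (3.4) gives $B(x_i,x_{j+1})\ge0$. If $d_j=0$, the same conclusion is immediate. The claim follows by induction on $j$.

**Step 5.** We count the iterations.

Consider any finite initial part of the run. Call a completed iteration $n\ge1$ *long* if $g_n\ge h\omega_n/2$. Fix $r>0$, and suppose that there are $m\ge1$ long iterations with $r\le r_n\le2r$.

For each of them, (3.2) and $R_n\le2\eta r_n^2$ give $\|x_n-x_0\|=O(r)$ and $B(x_0,x_n)=O(r^2)$. The same bounds hold for $x_{n+1}$, because $d_n\le r$, $g_n\le r^2$ and
$$B(x_0,x_{n+1})=B(x_0,x_n)+g_n+\langle\Phi x_0-\Phi x_n,x_{n+1}-x_n\rangle .$$
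For any two of these at most $2m$ points,
$$B(x,y)=B(x_0,y)-B(x_0,x)+\langle\Phi x-\Phi x_0,y-x\rangle\ge-O(r^2).$$

List the points by increasing index. Step 4 allows us to apply Lemma 2.3, and $h\omega_n$ is of order $\eta^5r^2/L^2$. With $\alpha=2\theta/\pi\ge2\eta/\pi$, we obtain
$$m\,\frac{\eta^5r^2}{L^2}=O\Big(\frac{r^2m^{1-\alpha}}\eta\Big),\qquad\text{so that}\qquad m\le\big(O(L/\eta^3)\big)^{\pi/\theta}.$$
All values of $r_n$ are covered by $O(\log K)$ intervals $[r,2r]$. This bounds the number of long iterations.

By (3.3), a long iteration lowers $\log c_n$ by at most $h/4$, and every other iteration raises it by at least $h/4$. We have $c_1\ge\tau/2$ and $c_n\le2$. So the other iterations outnumber the long ones by at most $O(h^{-1}\log K)$.

The bisection uses $O(\log K)$ solves, and each solve uses $O(L\eta^{-1}\log K)$ evaluations. The initial step uses $O(\eta^{-2}\log K)$ evaluations. Combining these counts proves the theorem. $\square$

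The term $\pi/\theta$ in the exponent cannot be lowered by any deterministic algorithm.

**Theorem 3.2.** *Fix $\theta\in(0,\pi/2)$ and $0<p<\pi/\theta$. There is $c_*>0$ such that the following holds for all sufficiently large $L$. There are a Euclidean space $\mathcal H$, a set $C$ and a linear mapping $\Phi$ satisfying (A2) and (A3) with $M=L$, for which every deterministic algorithm that achieves $\operatorname{res}\le c_*/L$ for all $F$ satisfying (A1) and (A3) needs at least $L^p$ evaluations of $F$ in the worst case. The algorithm may know $C$ and $\Phi$ completely.*

*Proof.* The notation of this proof is independent of the previous one. Choose $\alpha\in(2\theta/\pi,1)$ with $2/\alpha>p$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\theta$ and $\alpha$. The integer $N$ is sufficiently large.

We first build a long ordered curve and a pseudomonotone mapping which, apart from an initial region, can balance $\Phi$ only near that curve. We then switch this mapping off outside a hidden tube.

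**Step 1.** We construct the curve.

Regard complex $\ell^2$ as a real Hilbert space, and let $\Phi$ be multiplication by $e^{i(\pi/2-\theta)}$. It is an isometry with $\langle\Phi y,y\rangle=\eta\|y\|^2$. With $a_k$ as in (2.2), put $y(t)=(\sqrt{a_k}\,e^{ikt})_{k\ge1}$. These are unit vectors. For $0<s<\pi$ and $\varphi=\alpha(\pi-s)/2$, formula (2.2) gives
$$\|y(t+s)-y(t)\|^2=2\big(2\sin\tfrac s2\big)^\alpha\cos\varphi,\qquad B(y(t),y(t+s))=\big(2\sin\tfrac s2\big)^\alpha\sin(\varphi-\theta).$$

Fix $s_0>0$ so small that $\alpha(\pi-s_0)/2>\theta$ and $y([0,s_0])$ has diameter at most $1/4$. Put $y_j=y(js_0/(N+1))$ for $0\le j\le N+1$, and $\delta=\min_{i\ne j}\|y_i-y_j\|$. Then
$$\delta\asymp N^{-\alpha/2},\qquad\|y_i-y_j\|\asymp\delta|i-j|^{\alpha/2}.$$
Moreover, for some constant $\beta>0$ and all $i<j$,
$$\beta\|y_i-y_j\|^2\le B(y_i,y_j)\le-B(y_j,y_i)\lesssim\|y_i-y_j\|^2.\tag{3.5}$$

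Let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, where $\mathcal H_1$ is the complex span of the $y_j$ and $\mathcal H_2=\mathbb R^{3N}$. Extend $\Phi$ by the identity on $\mathcal H_2$. Put
$$h_j(x)=B(y_j,x),\qquad\rho_j(x)=(\|x-y_j\|^2+\delta^2)^{1/2}.$$
Direct expansion gives
$$|h_j(x)-h_i(x)-B(y_j,y_i)|\le\|y_j-y_i\|\,\|x-y_i\|.\tag{3.6}$$
In particular,
$$|h_i(x)-h_j(x)|\lesssim\delta\rho_j(x)\quad\text{if }|i-j|\le2.\tag{3.7}$$

**Step 2.** We construct a pseudomonotone mapping $W$ on the open convex set
$$U=\{x:\|x\|<6/\eta,\ h_N(x)<0\}.$$

Let $\mu=\min\{\beta/12,\eta/400\}$. Choose a constant $\Gamma>0$ such that $h_j-3\mu\rho_j^2+\Gamma>0$ for all $j$ and $\|x\|\le6/\eta$. Let $Q=A_1\log N$, with $A_1$ a large constant. For $0\le j\le N$ define
$$d_j(x,t)=h_j(x)-\mu\rho_j(x)^2+\Gamma(j-t)_+^2,\qquad q_j=\frac{\mu\rho_j^2}{d_j},\qquad S(x,t)=e^{t/N}\sum_{j=0}^Nq_j^Q .$$
Put $S=\infty$ if some $d_j\le0$. The choice of $\Gamma$ gives $q_j<1/2$ when $j\ge t+1$.

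For $x\in U$ we have $S(x,-1)<1$ and $S(x,N)=\infty$. Where $S$ is finite, it is $C^1$ with $\partial_tS\ge S/N$, and it tends to infinity when some $d_j\downarrow0$. So $S(x,t)=1$ defines a $C^1$ function $t(x)\in(-1,N)$. Evaluating everything at $(x,t(x))$, put
$$n_j=-\Phi y_j+2\mu\Big(1+\frac1{q_j}\Big)(x-y_j),\qquad\lambda_j=\frac{q_j^Q/d_j}{\sum_iq_i^Q/d_i},\qquad Wx=\sum_j\lambda_jn_j .$$

The function $(z,d)\mapsto\|z\|^2/d$ is convex for $d>0$. Its tangent inequality shows that, whenever $d_j(x',t(x))>0$,
$$q_j(x',t(x))\ge q_j+\frac{q_j}{d_j}\big(\langle n_j,x'-x\rangle+\mu\|x'-x\|^2\big).$$
Using the convexity of $q\mapsto q^Q$ and summing over $j$, we get
$$S(x',t(x))\le1\quad\Longrightarrow\quad\langle Wx,x'-x\rangle\le-\mu\|x'-x\|^2.\tag{3.8}$$
The premise holds if $x'\in U$ and $t(x')\ge t(x)$. Ordering any two points by their values of $t$, we conclude that for $x,x'\in U$,
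$$\langle Wx,x'-x\rangle\ge0\quad\Longrightarrow\quad\langle Wx',x'-x\rangle\ge\mu\|x'-x\|^2.\tag{3.9}$$

**Step 3.** We show that $W$ is $O(\delta^{-1}\log N)$-Lipschitzian.

Fix $x\in U$ and $t=t(x)$. Since $1/e\le\sum_jq_j^Q\le e$, all $q_j$ are at most $2$. Call $j$ *active* if $q_j\ge1/2$. Active indices exist, and each satisfies
$$j<t+1,\qquad d_j\asymp\rho_j^2,\qquad h_j\le3\mu\rho_j^2 .$$

If $t<0$, only $j=0$ is active. Let $t\ge0$. Every $i\le t$ has $h_i>0$, because $d_i>0$. So (3.7) gives $h_j\ge-O(\delta\rho_j)$ for each active $j$. For active $i,j$ and $r=\|y_i-y_j\|$, inequalities (3.5) and (3.6) yield
$$\beta r^2\le|h_j|+|h_i|+r\rho_i\le3\mu(r+\rho_i)^2+O(\rho_i^2+r\rho_i).$$
Since $3\mu\le\beta/4$, we get $r\lesssim\rho_i$. Thus, for either sign of $t$, all active $\rho_j$ are comparable to one number $\rho\ge\delta$, and the active $n_j$ differ by $O(\rho)$.

For all $j$, the numbers $q_j^{\pm1}$, $d_j^{\pm1}$ and $\|n_j\|$ are at most $N^{O(1)}$, with an exponent independent of $A_1$. Put $w_j=q_j^Q/\sum_iq_i^Q$. For inactive $j$, both $w_j$ and $\lambda_j$ are at most $N^{O(1)}2^{-Q}$. For large $A_1$, it follows that
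$$\lambda_j\lesssim w_j\ \text{ and }\ \|n_j-Wx\|\lesssim\rho\ \text{ for active }j,\qquad\sum_jw_j\frac{\|n_j\|}{d_j}\lesssim\rho^{-2}.$$
Active indices also satisfy $\|n_j+\Phi y_0\|\le\frac14+6\mu\rho_j\le\frac38$. Hence
$$\tfrac12\le\|Wx\|\le\tfrac32,\qquad P_{\mathcal H_2}Wx=\zeta(x)P_{\mathcal H_2}x\quad\text{with }0\le\zeta(x)\le1.\tag{3.10}$$

Let a dot denote the total derivative at $x$ in a unit direction $v$, and put $b_j=2\Gamma(j-t)_+$. Then
$$\frac{\dot q_j}{q_j}=\frac{\langle n_j,v\rangle+b_j\dot t}{d_j},\qquad\frac{\dot t}N+Q\sum_jw_j\frac{\dot q_j}{q_j}=0 .$$
Consequently,
$$|\dot t|\Big(\frac1N+Q\sum_j\frac{w_jb_j}{d_j}\Big)\lesssim\frac Q{\rho^2},\qquad\sum_jw_j\frac{|\dot q_j|}{q_j}\lesssim\rho^{-2}.$$

Since $\lambda_j$ is proportional to $q_j^{Q+1}/\rho_j^2$,
$$\dot W=\sum_j\lambda_j\dot n_j+\sum_j\lambda_j(n_j-Wx)\Big((Q+1)\frac{\dot q_j}{q_j}-2\frac{\dot\rho_j}{\rho_j}\Big).$$
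The inactive terms contribute at most $Q^2N^{O(1)}2^{-Q}\le1$. For active $j$ we have $\|\dot n_j\|\lesssim1+\rho|\dot q_j|/q_j$ and $|\dot\rho_j|\le1$. Therefore $\|\dot W\|\lesssim Q/\rho\le Q/\delta$. Since $U$ is convex, the claim follows.

**Step 4.** We show that there are constants $a\in(0,\eta/4)$ and $A_2>0$ with the following property. If $x\in U$, $m\ge0$ and $\|mWx+\Phi x\|\le\delta$, then
$$\big(\|x\|\le3/\eta\ \text{ and }\ h_N(x)\le-2a\big)\quad\text{or}\quad\|x-y_k\|\le A_2\delta\ \text{ for some }k.\tag{3.11}$$

Let $t=t(x)$ and $\lfloor t\rfloor+2\le k\le N+1$. Then $0<q_j(y_k,t)\le1/2$ for every $j$. This follows from (3.5) when $j<k$, and from the choice of $\Gamma$ when $j\ge k$. So $S(y_k,t)\le1$, and (3.8) gives $B(x,y_k)\ge-\delta\|x-y_k\|$. By strong monotonicity,
$$h_k(x)\le-\eta\|x-y_k\|^2+\delta\|x-y_k\|.\tag{3.12}$$
Since $|h_k(x)|\le\|x-y_k\|$, it follows that $\|x\|\le3/\eta$.

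If $t\ge0$, take $k=\lfloor t\rfloor+2$. Then $h_{k-2}(x)>0$, so (3.7) gives $h_k(x)\ge-O(\delta\rho_k(x))$. Together with (3.12), this yields $\|x-y_k\|\lesssim\delta$.

If $t<0$, the index $0$ is active, so $h_0-3\mu\rho_0^2\le0$ at $x$. At $y_N$ this function is at least $\frac\beta2\|y_N-y_0\|^2\gtrsim1$. Hence $\|x-y_N\|\gtrsim1$. Now (3.12) with $k=N$ gives $h_N(x)\le-2a$ for a constant $a>0$, which we may decrease.

**Step 5.** We define $C$ and $F$.

For $k\le N$ we have $-h_N(y_k)\asymp(1-k/N)^\alpha$. So there are constants $b\in(0,1/4)$ and $a'\in(0,a/3)$ such that, with $k_0=\lfloor(1-2b)N\rfloor$ and $k_1=\lfloor(1-b)N\rfloor$,
$$h_N(y_k)\ge-a/2\ \ (k\ge k_0),\qquad h_N(y_k)\le-3a'\ \ (k\le k_1).$$
Put
$$C=\{x:\|x\|\le5/\eta,\ h_N(x)\le-a'\}.$$
Its distance from the complement of $U$ is bounded below by a positive constant.

Let $\psi:\mathcal H\to[0,1]$ be $O(1)$-Lipschitzian, equal to $1$ on $\{\|x\|\le3/\eta,\ h_N\le-2a\}$ and to $0$ outside $\{\|x\|<4/\eta,\ h_N<-a\}$. Since $h_N(0)=-\eta$, we have $0\in C$ and $\psi(x)=1$ for $\|x\|\le2a$.

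For $0\le k\le k_1$ put
$$\chi_k(x)=\Big(2-\frac{\|x-y_k\|}{A_2\delta}\Big)_+ .$$
Choose a constant integer $\nu\ge1$ such that $\|y_k-y_l\|\le4A_2\delta$ implies $|k-l|\le\nu$. Then at most $\nu+1$ of the $\chi_k$ are nonzero at any point.

Let $\sigma=(\log N)^{-2}$ and $m_0=18/\eta$. For an orthonormal family $e_0,\dots,e_{k_1}$ in $\mathcal H_2$, define
$$G(x)=\sigma\delta\sum_k\chi_k(x)e_k,\qquad V=W-G,$$
$$m(x)=m_0\min\Big\{1,\ \psi(x)+\frac1{\sigma^2\delta}\sum_k\chi_k(x)\langle x,e_k\rangle_+\Big\},\qquad F=mV .$$
The mapping $G$ has norm $O(\sigma\delta)$ and Lipschitz constant $O(\sigma)$. In particular $1/3\le\|V\|\le2$. On the support of $\chi_k$ we have $|\langle x,e_k\rangle|\le2A_2\delta$. So $m$ and $F$ are $O(\sigma^{-2}\delta^{-1})$-Lipschitzian. The support of $m$ lies in $\{\|x\|\le4/\eta,\ h_N\le-2a'\}$.

We claim that $V$ is pseudomonotone on $C$. Let $x,x'\in C$, $\Delta=x'-x$ and $\langle Vx,\Delta\rangle\ge0$. Put
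$$x''=x'-\langle G(x),\Delta\rangle\frac{Wx}{\|Wx\|^2}.$$
Then $\|x''-x'\|\lesssim\sigma\delta\|\Delta\|$, $x''\in U$ and $\langle Wx,x''-x\rangle=\langle Vx,\Delta\rangle\ge0$. By Step 3,
$$|\langle Wx''-Wx,x''-x\rangle-\langle Wx'-Wx,\Delta\rangle|\lesssim\sigma\log N\,\|\Delta\|^2 .$$
Using the Lipschitz bound for $G$ and then (3.9), we obtain
$$\langle Vx',\Delta\rangle\ge\langle Wx'',x''-x\rangle-O(\sigma\log N)\|\Delta\|^2\ge\tfrac\mu2\|\Delta\|^2 .$$
This proves the claim. Since $m\ge0$, the mapping $F$ is quasimonotone.

**Step 6.** We show that, for $x\in C$,
$$\operatorname{res}(x)\le\sigma^2\delta\quad\Longrightarrow\quad\langle x,e_l\rangle>0\ \text{ for some }l>k_1-\nu.\tag{3.13}$$

Write $m=m(x)$. If $m=0$, Lemma 2.1(iii) gives $\|x\|\le2\sigma^2\delta/\eta$. Then $\psi(x)=1$, a contradiction. So $m>0$, and the distance from $x$ to the boundary of $C$ is bounded below by a constant. The projection defining $\operatorname{res}(x)$ is therefore an interior point, and
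$$\|mVx+\Phi x\|=\operatorname{res}(x)\le\sigma^2\delta .$$

This forces $m<m_0$, since $m_0\|Vx\|\ge6/\eta$. In particular $\psi(x)<1$. It also gives $\|mWx+\Phi x\|\le\delta$. By (3.11), $\|x-y_k\|\le A_2\delta$ for some $k$. Thus $\|\Phi x\|$ is close to $1$, and $m\ge1/4$.

Suppose that $k\le k_1$. Then $\chi_k(x)\ge1$. Taking the $e_k$ component and using (3.10), we get
$$(1+m\zeta(x))\langle x,e_k\rangle\ge\sigma\delta/4-\sigma^2\delta .$$
Hence $\langle x,e_k\rangle\ge\sigma^2\delta$, which forces $m=m_0$, a contradiction.

So $k>k_1$, and therefore $\psi(x)=0$. Since $m>0$, some $l$ satisfies $\chi_l(x)>0$ and $\langle x,e_l\rangle>0$. This index obeys $l\ge k-\nu>k_1-\nu$.

**Step 7.** We choose the vectors $e_l$ against a given deterministic algorithm.

Suppose that $j\ge k_0$ and that $x\perp e_l$ for all $l>j$. Then $m(x)$ is determined by $e_0,\dots,e_j$. If $m(x)>0$, then either $\psi(x)>0$ or $\chi_k(x)>0$ for some $k\le j$. In both cases $\chi_l(x)=0$ for $l>j+\nu$. So $Fx$ is determined by $e_0,\dots,e_{j+\nu}$.

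Fix $e_0,\dots,e_{k_0}$ in advance. On receiving a query, choose the next $\nu$ vectors orthogonal to the earlier vectors and to all queries so far, and then answer. All later vectors will also be orthogonal to these queries, so the answers remain valid.

Suppose that the algorithm stops after at most $(k_1-k_0)/\nu-1$ queries. Choose the remaining vectors orthogonal also to its output. There is room for this in $\mathcal H_2$. By (3.13), the output has residual greater than $\sigma^2\delta$. Hence $\gtrsim N$ queries are needed.

Finally, with $R=5/\eta$, replace $C$ by $C/R$ and $F$ by $F(R\,\cdot)/R$. This preserves $\Phi$ and all Lipschitz constants, and divides residuals by $R$. Given a large $L$, take the largest $N$ with $A_3N^{\alpha/2}\log^4N\le L$, where $A_3$ is a large constant. Then (A1)–(A3) hold with $M=L$, and
$$\sigma^2\delta/R\gtrsim1/L,\qquad N\gtrsim(L/\log^4L)^{2/\alpha}.$$
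Since $2/\alpha>p$, the theorem follows. $\square$

Let $\mathcal N_\eta(L,\varepsilon)$ be the deterministic worst-case number of evaluations needed to reach $\operatorname{res}\le\varepsilon$ under (A1)–(A3) with $M=L$, over all Hilbert spaces. The two theorems give the following result.

**Corollary 3.1.** *For every $\eta\in(0,1)$ and $b>1$,*
$$\frac\pi{\arcsin\eta}\le\liminf_{L\to\infty}\frac{\log\mathcal N_\eta(L,L^{-b})}{\log L}\le\limsup_{L\to\infty}\frac{\log\mathcal N_\eta(L,L^{-b})}{\log L}\le\frac\pi{\arcsin\eta}+1 .$$
*In particular, $\mathcal N_\eta(L,\varepsilon)$ is not bounded by any polynomial in $L$, $1/\eta$ and $1/\varepsilon$.*

The lower bound also reaches the pseudomonotone class of [3, 7] as soon as evaluations are inexact. The examples are finite-dimensional, so they satisfy the weak-to-strong continuity assumed there.

**Corollary 3.2.** *Let $\theta,p,L$ be as in Theorem 3.2, and let $\xi>0$ be arbitrary. Suppose that a deterministic algorithm achieves $\operatorname{res}\le c_*/(2L)$ for all instances of (A1)–(A3) with $M=L$ and pseudomonotone $F$, whenever each value of $F$ is supplied with error at most $\xi$. Then it needs at least $L^p$ evaluations in the worst case.*

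*Proof.* In the proof of Theorem 3.2, the mapping $F_s=(m+s)V$ is pseudomonotone for $0<s\le1$, since it is a positive multiple of $V$. For large $A_3$ it satisfies the same bounds as $F$. Moreover $\|F_s-F\|\le2s$ on $C$.

Choose $s$ with $2s\le\min\{\xi,c_*/(2L)\}$. The values of $F$ are then admissible inexact values of $F_s$. A point of residual at most $c_*/(2L)$ for $F_s$ has residual at most $c_*/L$ for $F$. The argument of Step 7 now applies unchanged. $\square$

**Remark 3.2.** We have not determined where the exponent lies in $[\pi/\theta,\pi/\theta+1]$. The gap of one is the cost of a single local solve (2.4). The lower bounds are proved for deterministic algorithms only.
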